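# Exact Stratified Prediction-Powered Inference with Any Number of Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratified prediction-powered inference (`StratPPI`) combines a few human labels with many autorater predictions, stratum by stratum. Its confidence interval is justified in the limit where the number of strata $K$ is fixed and every stratum receives many labels. We show that, for bounded data, both requirements can be removed. For a mean, we widen the usual interval by an explicit deterministic term, of order $1/n$ under proportional allocation. The widened interval is valid at every sample size and for every $K$, down to two labels per stratum. At the 95% level it is $\hat\theta\pm(1.96\,\widehat{\mathrm{se}}+3.69\,b)$, where $b$ is essentially the largest effect of one observation on the estimate. Neither constant can be lowered while keeping each tail below 2.5%. At higher levels the first constant remains optimal and the second is within a factor $4/3$ of optimal. For smooth M-estimators, exact coverage costs $O(\log n/n)$ in width, again for every $K$.

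## 1 Introduction

Human ratings of a language model are costly, and automatic ratings can be biased. Prediction-powered inference (`PPI`) [1, 2] uses a small labeled sample to remove the bias of a large automatically rated one. Fisch et al. [3] showed that it pays to do this separately within strata. Their main theorem says that the resulting estimator is asymptotically normal, which justifies an interval of the form $\hat\theta\pm z\,\widehat{\mathrm{se}}$.

They also point out that the guarantee is asymptotic and that $K$ must stay fixed. Both restrictions matter in evaluation. Good strata are nearly homogeneous, so a handful of labels will often all agree, and the estimated variance of the stratum is then zero. Refining the strata makes this more frequent.

Intervals with finite-sample coverage and Gaussian limiting width are now known for a single population (§2). However, they center all observations at one candidate mean, whereas a stratified sample has $K$ unknown means. One can apply them to $\min_k n_k$ independent replicates of the stratified estimate, where $n_k$ is the number of labels in stratum $k$. With bounded $n_k$, the resulting interval does not shrink as the labeling budget grows.

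We instead prove a tail inequality for the ordinary stratified estimate and its ordinary standard error (Theorem 2). It has the exact Gaussian quantile and one additive correction for the whole sample. We show that its constants are optimal at the 95% level (Proposition 1) and extend it to general M-estimation (Theorem 3). Finally, we show that for means the autorater weights can be tuned at no first-order cost whenever $K=o(n)$ (Proposition 2).

## 2 Related Work

`PPI` was introduced in [1], which includes finite-sample versions based on concentration bounds. The tuned and stratified versions [2, 3] are asymptotic. Normal approximations with many strata go back at least to Bickel and Freedman [4], and Berry–Esseen bounds appear in [5]. Finite-sample methods for stratified means include Chernoff-type bounds [6] and sequential tests that optimize over the stratum means [7].

For one bounded population, valid intervals with Gaussian limiting width were constructed by Romano and Wolf [8] and by Austern and Mackey [9]. Vlassis and Thomas [10] recently proved that Gaffke's interval is valid, and Ming et al. [11] proved that it is efficient. Martinez-Taboada and Ramdas [12] reach the same limit by betting. Derumigny et al. [13] treat means and linear regression under moment bounds. Our inequality differs in allowing arbitrarily many unknown stratum means, and in bounding the excess width on every sample.

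The closest result in form is the empirical Bernstein inequality of Maurer and Pontil [14]. For one stratum, its 95% half-width is $2.96\,\widehat{\mathrm{se}}+10.2\,b$. Theorem 2 lowers both constants to their best possible values.

Our proof bounds an indicator by a sum of leave-one-out terms of mean zero. This device comes from Stein's method [15, 16], and Zhu and Duchi [17] develop leave-one-out duality for finite-sample mean tests; see also [18]. The exponent $-\log(1-t)-t$ comes from [19, 20]. Our treatment of nuisance parameters in §4.2 follows Berger and Boos [21].

## 3 Preliminaries

We use the setting of [3]. Proofs are in Appendix A. An input $X$ has a human label $Y$ and an autorater prediction $f(X)$. For a convex loss, the target is
$$\theta^*=\arg\min_{\theta\in\Theta}\mathbb E[\ell_\theta(X,Y)]\in\mathbb R^d .$$
The input space is divided into strata $\mathcal A_1,\dots,\mathcal A_K$ with known probabilities $w_k>0$. From stratum $k$ we independently draw $n_k$ labeled examples $(X_{ik},Y_{ik})$ and $N_k$ unlabeled inputs $\tilde X_{ik}$. Put $n=\sum_k n_k$ and $N=\sum_k N_k$. We assume $n_k,N_k\ge2$, and all sample variances and covariances are the unbiased ones. We write $z_\beta$ for the $\beta$-quantile of the standard normal distribution.

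### 3.1 The stratified prediction-powered loss

Given autorater weights $\lambda_1,\dots,\lambda_K$, the estimate $\hat\theta$ minimizes
$$
L(\theta)=\sum_{k=1}^K w_k\left[\frac{\lambda_k}{N_k}\sum_{i=1}^{N_k}\ell_\theta(\tilde X_{ik},f(\tilde X_{ik}))+\frac1{n_k}\sum_{i=1}^{n_k}\big(\ell_\theta(X_{ik},Y_{ik})-\lambda_k\ell_\theta(X_{ik},f(X_{ik}))\big)\right].
$$
This is a weighted sum of sample means over $2K$ *groups*, one labeled and one unlabeled for each stratum. We write $w_g$ and $n_g$ for the weight and size of group $g$, and absorb $\lambda_k$ into the summands.

### 3.2 The asymptotic confidence interval

Let $\widehat\Omega(\theta)=\sum_g w_g^2\,\widehat{\mathrm{Cov}}_g(\theta)/n_g$, where $\widehat{\mathrm{Cov}}_g(\theta)$ is the sample covariance of the gradients of the summands in group $g$. Define
$$\hat A=\sum_k\frac{w_k}{n_k}\sum_i\nabla^2\ell_{\hat\theta}(X_{ik},Y_{ik}),\qquad \widehat{\mathrm{se}}_j^{\,2}=\big(\hat A^{-1}\widehat\Omega(\hat\theta)\hat A^{-1}\big)_{jj}.$$

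**Theorem 1** (`StratPPI`; [3], Theorem 2 and Corollary 2). *Fix $K$. Suppose that $n/N$ converges, that each $n_k/n$ and $N_k/N$ has a positive limit, and that the weights $\lambda_k$ converge in probability to constants. Under the regularity conditions of [3], $\sqrt n(\hat\theta-\theta^*)$ is asymptotically normal, and $\hat\theta_j\pm z_{1-\alpha/2}\,\widehat{\mathrm{se}}_j$ has limiting coverage at least $1-\alpha$.*

## 4 Exact stratified prediction-powered inference

Throughout, $0<\alpha\le0.05$ and
$$
c_\alpha=\begin{cases}\log(2/\alpha)=\log 40,&\alpha=0.05,\\ \tfrac43\log(2/\alpha),&\alpha<0.05.\end{cases}
$$
The strata, sample sizes and weights $\lambda_k$ are either fixed or chosen from independent data, on which we condition.

### 4.1 An exact stratified confidence interval

Our main result concerns any weighted sum of group means.

**Theorem 2.** *For each of finitely many groups $g$, let $w_g>0$ and $n_g\ge2$, and let $U_{g1},\dots,U_{gn_g}$ take values in a fixed interval of length $r_g$. Suppose that the conditional mean of $U_{gi}$ given all the other variables is a constant $\mu_g$. Write $\bar U_g$ and $s_g^2$ for the sample mean and variance of group $g$, and put*
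$$\hat\mu=\sum_g w_g\bar U_g,\qquad \mu=\sum_g w_g\mu_g,\qquad \widehat{\mathrm{se}}^{\,2}=\sum_g\frac{w_g^2s_g^2}{n_g}.$$
*Let $b>0$ be at least $\max_g w_gr_g/(n_g-1)$. Then*
$$\mathbb P\big(\hat\mu-\mu\ge z_{1-\alpha/2}\,\widehat{\mathrm{se}}+c_\alpha b\big)\le\alpha/2,\tag{1}$$
*and the same bound holds for $\mu-\hat\mu$.*

The proof replaces one observation by the mean of the others in its group. After scaling, this lowers the estimate by some $\delta$ and the estimated variance by exactly $\delta^2$. This identity lets us use Stein's method with the *estimated* variance, however small the groups are.

For mean estimation, the minimizer of $L$ over $\mathbb R$ is $\hat\mu$, with labeled groups $Y_{ik}-\lambda_kf(X_{ik})$ and unlabeled groups $\lambda_kf(\tilde X_{ik})$. The autorater terms cancel in expectation, so $\mu=\mathbb E[Y]$. This gives the following.

**Corollary 1.** *Let $\theta^*=\mathbb E[Y]$. On stratum $k$, suppose that $Y-\lambda_kf(X)$ and $\lambda_kf(X)$ lie in intervals of known lengths $r_k>0$ and $\tilde r_k$. Put*
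$$b=\max_k\max\Big\{\frac{w_kr_k}{n_k-1},\frac{w_k\tilde r_k}{N_k-1}\Big\}.$$
*Then, for every $K$ and all $n_k,N_k\ge2$, the interval*
$$\hat\theta\pm\big(z_{1-\alpha/2}\,\widehat{\mathrm{se}}+c_\alpha b\big)\tag{2}$$
*contains $\theta^*$ with probability at least $1-\alpha$.*

**Example 1** (proportional allocation). Let $Y,f(X),\lambda_k\in[0,1]$ and $N_k\ge n_k=nw_k$. Then $b\le4/n$, whether $K=1$ or $K=n/2$. Thus (2) is wider than the interval of Theorem 1 by $O(1/n)$ on every sample.

Corollary 1 also applies when i.i.d. data are sorted into strata after collection, a case left open in [3]. Conditioning on the stratum memberships gives the model of §3, so (2) has conditional coverage whenever all counts are at least two.

**Proposition 1.** *Suppose that (1) holds for all designs with constants $z',c'\ge0$ in place of $z_{1-\alpha/2},c_\alpha$. Then $z'\ge z_{1-\alpha/2}$ and $c'\ge\log(2/\alpha)$.*

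At $\alpha=0.05$, the valid pairs $(z',c')$ are therefore exactly those with $z'\ge z_{0.975}$ and $c'\ge\log40$.

### 4.2 Extension to general M-estimators

Assume the conditions of Definition A.1, which include a known bound $B$ on the gradient and Hessian of the loss. Let $A=\mathbb E[\nabla^2\ell_{\theta^*}(X,Y)]$. We apply Theorem 2 to the gradient in the direction $A^{-1}e_j$, where $e_j$ is the $j$th basis vector. Since this direction is unknown, we keep all directions compatible with the data.

Put $\gamma_k=w_k(1+|\lambda_k|)$, $\alpha'=\alpha(1-1/n)$, and
$$
b_0=\max_k\frac{2B\gamma_k}{\min(n_k,N_k)-1},\qquad
\varepsilon=dB\sqrt{2\log\frac{4d^2n}{\alpha}\sum_k\gamma_k^2\Big(\frac1{n_k}+\frac1{N_k}\Big)}.
$$
Call $(\theta,u)\in\Theta\times\mathbb R^d$ *feasible* if
$$\|\nabla L(\theta)\|\le\varepsilon,\qquad\|\nabla^2L(\theta)u-e_j\|\le\varepsilon\|u\|,\tag{3}$$
$$|u^\top\nabla L(\theta)|\le z_{1-\alpha'/2}\sqrt{u^\top\widehat\Omega(\theta)u}+c_{\alpha'}b_0\|u\|.\tag{4}$$
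Let $\mathcal C_{\alpha,j}$ be the smallest interval containing $\theta_j$ for every feasible pair.

**Theorem 3.** *Under Definition A.1, for every $K$ and all $n_k,N_k\ge2$,*
$$\mathbb P(\theta_j^*\in\mathcal C_{\alpha,j})\ge1-\alpha .$$
*Now fix the distribution, the loss and $\alpha$. Let the design, including $K$, vary with $n$ subject to $\max_k|\lambda_k|=O(1)$ and $\max_kw_k/\min(n_k,N_k)=O(1/n)$. Then there is a constant $C$ such that, with probability tending to one,*
$$\mathcal C_{\alpha,j}\subseteq\Big[\hat\theta_j\pm\Big(z_{1-\alpha/2}\,\widehat{\mathrm{se}}_j+\frac{C\log n}{n}\Big)\Big].$$

The condition on sample sizes holds in the regime of Theorem 1. It also holds for the allocations of Example 1, with any $K\le n/2$.

### 4.3 Optimal weighting of the autorater predictions

We return to means, with $Y,f(X)\in[0,1]$ and $N_k\ge n_k$. The variance of $\hat\theta$ is $\sum_kw_k^2Q_k(\lambda_k)/n_k$, where
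$$Q_k(\lambda)=\mathrm{Var}_k(Y)-2\lambda\,\mathrm{Cov}_k(Y,f)+\lambda^2(1+n_k/N_k)\,\mathrm{Var}_k(f)$$
and the subscript denotes conditioning on stratum $k$. Let $v^*$ be the least variance attainable with weights in $[-\Lambda,\Lambda]$. Draw $m_k\ge2$ additional pilot labels in each stratum. Let $\hat\lambda_k\in[-\Lambda,\Lambda]$ minimize $Q_k$ with the pilot variances and covariance plugged in.

**Proposition 2.** *With the weights $\hat\lambda_k$ and $b=(1+\Lambda)\max_kw_k/(n_k-1)$, the interval (2) has coverage at least $1-\alpha$. Its expected half-width is at most*
$$z_{1-\alpha/2}\Big(v^*+4(1+2\Lambda)^2\sum_k\frac{w_k^2}{n_km_k}\Big)^{1/2}+c_\alpha b .$$

**Example 2** (equal-mass strata). Take $w_k=1/K$, $n_k=n/K$ and $m_k=\lceil\sqrt{n/K}\rceil$. The pilot uses $O(\sqrt{nK})$ labels. If $v^*$ is of order $1/n$, the expected half-width is at most $z_{1-\alpha/2}\sqrt{v^*}+O(\sqrt K/n)$. Whenever $K=o(n)$, we obtain exact coverage and the oracle width to first order, using a vanishing fraction of extra labels.

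## 5 Conclusion

For bounded means, one explicit correction makes the `StratPPI` interval valid at every sample size and for every stratification. At the 95% level, it is the smallest correction of its form that controls both tails separately. The same inequality yields exact intervals for smooth M-estimators with unchanged first-order width.

**Limitations.** Unlike Theorem 1, our results need known bounds on the data. Some such restriction is necessary for finite-sample coverage [22]. They also need $\alpha\le0.05$ and weights chosen independently of the final sample. Proposition 1 concerns bounds of the form (1); procedures that use more of the data, such as Gaffke's when $K=1$, can be shorter. We do not know whether the factor $4/3$ for $\alpha<0.05$, or the logarithm in Theorem 3, can be removed.

## References

[1] A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.

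[2] A. Angelopoulos, J. Duchi, T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

[3] A. Fisch, J. Maynez, R. A. Hofer, B. Dhingra, A. Globerson, W. Cohen. Stratified prediction-powered inference for hybrid language model evaluation. *NeurIPS*, 2024.

[4] P. Bickel, D. Freedman. Asymptotic normality and the bootstrap in stratified sampling. *Ann. Statist.*, 1984.

[5] P. Tian, F. Yang, P. Ding. Stratified permutational Berry–Esseen bounds and their applications to statistics. arXiv:2503.13986.

[6] M. Burgess, A. Chapman. Approximating the Shapley value using stratified empirical Bernstein sampling. *IJCAI*, 2021.

[7] J. Spertus, M. Sridhar, P. Stark. Sequential stratified inference for the mean. Preprint, 2024.

[8] J. Romano, M. Wolf. Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*, 2000.

[9] M. Austern, L. Mackey. Efficient concentration with Gaussian approximation. Preprint, 2022.

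[10] N. Vlassis, P. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.

[11] J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

[12] D. Martinez-Taboada, A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

[13] A. Derumigny, L. Girard, Y. Guyonvarch. Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.

[14] A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

[15] C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Sixth Berkeley Symposium*, 1972.

[16] L. H. Y. Chen. Poisson approximation for dependent trials. *Ann. Probab.*, 1975.

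[17] Y. Zhu, J. Duchi. Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

[18] Leave-one-out testing by betting. arXiv:2612.40567.

[19] X. Fan, I. Grama, Q. Liu. Exponential inequalities for martingales with applications. *Electron. J. Probab.*, 2015.

[20] I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.

[21] R. Berger, D. Boos. P values maximized over a confidence set for the nuisance parameter. *JASA*, 1994.

[22] R. Bahadur, L. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 1956.

[23] M. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.*, 1953.

## A Proofs

The following conditions are used only in Theorem 3.

**Definition A.1** (regularity conditions).

1. $\Theta\subset\mathbb R^d$ is compact and convex, $\theta^*$ is an interior point, and $A$ is nonsingular.
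2. The loss is convex and twice continuously differentiable in $\theta$.
3. For a known $B$, we have $\|\nabla\ell_\theta(x,y)\|\le B$ and $\|\nabla^2\ell_\theta(x,y)\|_{\rm op}\le B$ for all $\theta$, all $x$, and all labels or predictions $y$.
4. The Hessian is Lipschitz in $\theta$, uniformly in $(x,y)$.

We prepare for Theorem 2 with four deterministic lemmas. Index all observations by $i$, and put $a_i=1-1/n_g$ when $i$ is in group $g$. Give each group a closed interval of length at most one that contains zero. Let $\mathcal B$ be the box of vectors whose coordinates lie in the intervals of their groups. For a vector $x$, let $\delta_i$ be $x_i$ minus the mean of its group, and define
$$S=S(x)=\sum_ia_ix_i,\qquad V=V(x)=\sum_ia_i\delta_i^2 .$$
On $\mathcal B$ we have $|x_i|\le1$ and $|\delta_i|\le1$.

Let $x^{(i)}$ be $x$ with $x_i$ replaced by the mean of the other coordinates in its group. This map preserves $\mathcal B$ and the coordinatewise order. It lowers $x_i$ by $\delta_i/a_i$ and the group's sum of squared deviations by $\delta_i^2/a_i$. Hence
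$$S_i:=S(x^{(i)})=S-\delta_i,\qquad V_i:=V(x^{(i)})=V-\delta_i^2,\tag{5}$$
and **$(S_i,V_i)$ does not depend on $x_i$**.

**Lemma A.1.** *Let $F(\delta)=1+\sum_{l\ge1}F_l\delta^l$ with $\kappa=\sum_{l\ge2}|F_l|<\infty$. For $x\in\mathcal B$,*
$$\sum_ia_ix_iF(\delta_i)\ge S+(F_1-\kappa)V .$$

*Proof.* Deviations sum to zero within groups, so $\sum_ia_ix_i\delta_i=V$. The terms with $l\ge2$ total at most $\kappa\sum_ia_i|x_i|\delta_i^2\le\kappa V$ in absolute value. ∎

Put $\psi(t)=-\log(1-t)-t$ for $t<1$. Put $\chi(t)=(t^2-t^3)/2$ for $0\le t\le\frac12$, and $\chi(t)=\frac1{16}$ for $t\ge\frac12$. For $V\ge0$, define
$$I(S,V)=\int_0^1e^{tS-\psi(t)V}dt,\qquad J(S,V)=\int_0^\infty e^{-tS-\chi(t)V}dt,$$
where $J$ requires $S>0$. Note that $J\le1/S$.

**Lemma A.2.** *For $x\in\mathcal B$, we have $\sum_ia_ix_iI(S_i,V_i)\ge-1$. If also $S\ge3$, then $\sum_ia_ix_iJ(S_i,V_i)\ge1$.*

*Proof.* Fix $0\le t<1$, and let $G_t=e^{tS-\psi(t)V}$ and $F(\delta)=e^{-t\delta+\psi(t)\delta^2}$. As a series in $-\delta$, $F$ has nonnegative coefficients. Thus $F_1=-t$ and $\kappa=F(-1)-1-t=\frac1{1-t}-1-t$, which gives $F_1-\kappa=-\psi'(t)$. By (5) and Lemma A.1,
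$$\sum_ia_ix_ie^{tS_i-\psi(t)V_i}\ge G_t\,(S-\psi'(t)V)=\partial_tG_t .$$
Integrating over $(0,1)$ proves the first claim, because $G_0=1$ and $G_t\ge0$.

Next let $E_t=e^{-tS-\chi(t)V}$. For $t\le\frac12$, take $F(\delta)=e^{t\delta+\chi(t)\delta^2}$, so that $F_1-\kappa=1+2t-e^{t+\chi(t)}$. The ratio $(e^{t+t^2/2}-1-t)/t^2$ is increasing and is below $\frac32$ at $t=\frac12$. Therefore $F_1-\kappa\ge t-\frac32t^2=\chi'(t)$, and
$$\sum_ia_ix_i\int_0^{1/2}e^{-tS_i-\chi(t)V_i}dt\ge-\int_0^{1/2}\partial_tE_t\,dt=1-E_{1/2}.$$
The rest of $J(S_i,V_i)$ equals $(E_{1/2}/S)F(\delta_i)$, now with $F(\delta)=e^{\delta/2+\delta^2/16}/(1-\delta/S)$. This series also has nonnegative coefficients, so
$$F_1-\kappa=2+\frac2S-\frac{e^{9/16}S}{S-1}.$$
For $S\ge3$ this is nonnegative, since $2(1-S^{-2})\ge\frac{16}9>e^{9/16}$. By Lemma A.1, the remaining terms contribute at least $E_{1/2}$. ∎

**Lemma A.3.** *Let $x'\le x$ be points of $\mathcal B$ with $S(x')\ge s_0+q\sqrt{V(x')}$, where $q\ge1$. Then*
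$$S(x)-s_0\ge\sqrt{V(x)}\qquad\text{and}\qquad S(x)-s_0\ge\min\{V(x),q\sqrt{V(x)}\}.$$

*Proof.* We may assume that $x'$ maximizes $S-q\sqrt V$ over the points of $\mathcal B$ below $x$. Write $\delta_i'$ for its deviations, $\sigma'=\sqrt{V(x')}$, $e=x-x'\ge0$ and $\Delta=S(e)$. Then $S(x)-s_0\ge s:=q\sigma'+\Delta$.

Within a group, $(\sum e_i)^2\ge\sum e_i^2$, and hence $V(e)\le\sum_ia_i^2e_i^2\le\Delta^2$. Since $\sqrt V$ is a seminorm, $\sqrt{V(x)}\le\sigma'+\Delta\le s$. This is the first claim.

If $\delta_i'>0$, then $x_i'$ can be lowered within $\mathcal B$. Optimality then requires the partial derivative $a_i(1-q\delta_i'/\sigma')$ to be nonnegative. So $\delta_i'\le\sigma'/q$ for every $i$. Also $\delta_i'+e_i\le1$, as it is a difference of two points of one interval. A group's mean minimizes its sum of squared deviations, so
$$V(x)\le\sum_ia_i(\delta_i'+e_i)^2\le\sigma'^2+\Delta\Big(\frac{\sigma'}q+1\Big)=s+\sigma'\Big(\frac sq-q\Big).$$
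The last expression is affine in $\sigma'\in[0,s/q]$. It is therefore at most $\max\{s,s^2/q^2\}$, which gives the second claim. ∎

From now on, write $p=\alpha/2$, $z=z_{1-p}$, $c=c_\alpha$ and $q=\sqrt{z^2-1}$. Thus $z^2>3.84$ and $c>3$.

**Lemma A.4.** *Let $\sigma\ge0$ and $V=\sigma^2$, and suppose that*
$$S-c\ge\begin{cases}\max\{\sigma,\sigma^2\},&\sigma\le q,\\ \max\{q\sigma,z\sigma-1\},&\sigma\ge q.\end{cases}\tag{6}$$
*Then $(1-p)J(S,V)\le p\,I(S,V)$.*

*Proof.* Since $I$ increases and $J$ decreases in $S$, we may replace $S$ by any positive lower bound. Define
$$T(S,V)=\int_{-\infty}^1e^{tS-\psi(t)V}dt=\frac{e^{S+V}\,\Gamma(V+1)}{(S+V)^{V+1}}.$$
For $t\ge0$, the function $\psi(-t)$ is increasing and at least $t^2/2-t^3/3$, so it is at least $\chi(t)$. Hence $T\le I+J$, and the conclusion holds whenever $J\le pT$.

*Step 1: a criterion for large variance.* Let $S=z\sigma+\eta$ with $\sigma>0$ and $\eta\ge\frac52$. We show that $J\le pT$ provided that
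$$\frac S{3V}+\frac{\eta^2}S\le2\eta-2-\frac23z^2.\tag{7}$$

Let $h=\phi/(1-\Phi)$ be the normal hazard rate. It is convex [23], satisfies $h'(0)=2/\pi$, and obeys the standard bounds $z<h(z)<z+1/z$. We have $0\le t^2/2-\chi(t)\le0.6\,t^3$ for all $t\ge0$. Comparing $J$ with the Gaussian integral gives
$$J\le\frac1{\sigma h(S/\sigma)}+\frac{3.6\,V}{S^4}\le\frac1{\sigma h(z)+2\eta/\pi}+\frac{3.6}{z^2S^2}.$$
Both $\sigma h(z)$ and $\sigma h(z)+2\eta/\pi$ are at most $Sh(z)/z$. Therefore
$$\frac1{\sigma h(z)}-\frac1{\sigma h(z)+2\eta/\pi}\ge\frac{2\eta z^2}{\pi h(z)^2S^2}\ge\frac{3.6}{z^2S^2},$$
where the last step uses $3.6(z^{-1}+z^{-3})^2<1.5<2\eta/\pi$. It follows that $J\le1/(\sigma h(z))$.

Now put $y=S/V$. Stirling's bound $\Gamma(V+1)\ge\sqrt{2\pi V}(V/e)^V$ and the identity $p=\phi(z)/h(z)$ give
$$pT\ge\frac1{\sigma h(z)}\exp\Big\{S-(V+1)\log(1+y)-\frac{z^2}2\Big\}.$$
Differentiation shows that $\log(1+y)\le y(6+y)/(6+4y)$ for $y\ge0$. Also $Sy-z^2=y(2\eta-\eta^2/S)$. The exponent is thus at least
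$$\frac{3y}{6+4y}\Big(2\eta-2-\frac23z^2-\frac{\eta^2}S-\frac y3\Big),$$
which is nonnegative under (7).

*Step 2: the case $c=\frac43\log(1/p)$.* If $\sigma\le q$, then $S\ge c+V$. Since $\psi(t)\le t$ on $[0,\frac34]$,
$$I\ge\int_0^{3/4}e^{tc}dt=\frac{1-p}{pc}\ge\frac{1-p}pJ .$$

If $\sigma\ge q$, take $\eta=\frac23(z^2+2)>3.89$. The quantity $\log(1/p)-z^2/2=\log(\sqrt{2\pi}\,h(z))$ increases with $z$ and exceeds $\frac74$ at $p=\frac1{40}$. Hence $c-1\ge\eta$, and we may take $S=z\sigma+\eta$. Using $z^2>3.84$,
$$\frac S{3V}\le\frac13\Big(\frac zq+\frac\eta{q^2}\Big)<0.85,\qquad\frac\eta S\le\frac1{1+zq/\eta}<0.55,$$
since both middle expressions decrease in $z$. The left side of (7) is therefore below $0.85+0.55\eta$. The right side equals $\eta-\frac23$, which is larger.

*Step 3: the case $p=\frac1{40}$, $c=\log40$.* Here $c\approx3.68888$, $z\approx1.95996$ and $q\approx1.68566$. For $\sigma\ge5$, use Step 1 with $\eta=c-1$. The left side of (7) decreases in $\sigma$ and is below $0.75$ at $\sigma=5$. The right side exceeds $0.81$.

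For $\sigma\le5$, the bound $J\le1/S$ reduces the claim to $\log T+\log S\ge c$. By Hölder's inequality $\log T$ is convex in $(S,V)$, so it lies above each tangent plane $P$. Its partial derivatives are
$$\partial_S\log T=1-\frac{V+1}{S+V},\qquad\partial_V\log T=\partial_S\log T-\log(S+V)+\frac{\Gamma'(V+1)}{\Gamma(V+1)}.$$

Each row below specifies a lower bound for $S$ from (6), which is concave in $V$, and a tangent plane that increases in $S$. Along that lower bound, $P+\log S$ is concave in $V$, so it is enough to check the endpoints. The last column is rounded down.

| Range of $\sigma$ | $S$ | Tangent point $(S,V)$ | $\log T,\ \partial_S\log T,\ \partial_V\log T$ there | $P+\log S$ at the endpoints |
|---|---|---|---|---|
| $[0,0.8]$ | $c+\sigma$ | $(c,0)$ | $2.3836,\ 0.7289,\ -1.1536$ | exactly $c$; $3.72$ |
| $[0.8,1]$ | $c+\sigma$ | $(5,1)$ | $2.4165,\ 2/3,\ -0.7023$ | $3.83$; $3.75$ |
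| $[1,q]$ | $c+\sigma^2$ | $(5,1)$ | as above | $3.75$; $4.01$ |
| $[q,3.5]$ | $c+q\sigma$ | $(9,9)$ | $1.8981,\ 4/9,\ -0.1942$ | $3.87$; $3.78$ |
| $[3.5,5]$ | $c+z\sigma-1$ | $(11,19)$ | $1.3159,\ 1/3,\ -0.0973$ | $3.74$; $3.75$ |

Every endpoint value is at least $c$. ∎

### A.1 Proof of Theorem 2

Let $\xi$ be the random vector with coordinates
$$\frac{w_g(U_{gi}-\mu_g)}{b\,(n_g-1)}.$$
It lies in a box $\mathcal B$ as above, and $\mathbb E[\xi_i\mid\xi_{-i}]=0$. Moreover $S(\xi)=(\hat\mu-\mu)/b$ and $V(\xi)=\widehat{\mathrm{se}}^{\,2}/b^2$. Define the compact set
$$\mathcal U=\big\{x\in\mathcal B:\ S(x')\ge c+z\sqrt{V(x')}\text{ for some }x'\in\mathcal B\text{ with }x'\le x\big\}.$$
It is closed upward in $\mathcal B$, and it suffices to show that $\mathbb P(\xi\in\mathcal U)\le p$.

We first claim that
$$(1-p)J(S_i,V_i)\le p\,I(S_i,V_i)\qquad\text{for all }x\in\mathcal U\text{ and all }i.\tag{8}$$
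Take $x'\le x$ as in the definition of $\mathcal U$, and mark its quantities with primes. By (5), the Cauchy–Schwarz inequality and $\delta_i'\le1$,
$$S_i'-c\ge z\sqrt{V_i'+\delta_i'^2}-\delta_i'\ge\max\Big\{q\sqrt{V_i'},\ z\sqrt{V_i'}-1\Big\}.$$
Since $x'^{(i)}\le x^{(i)}$, Lemma A.3 applies to each of these two bounds. With $\sigma=\sqrt{V_i}$, it shows that $S_i-c$ is at least each of
$$\sigma,\qquad\min\{\sigma^2,q\sigma\},\qquad\min\{\sigma^2,z\sigma\}-1.$$
For $q\le\sigma\le z$ we also have $q\sigma\ge z\sigma-1$, because $z-q=1/(z+q)$. So $(S_i,V_i)$ satisfies (6), and Lemma A.4 proves (8).

For $x\in\mathcal B$, let $x^{i\to0}$ be $x$ with coordinate $i$ set to zero, and define
$$H_i(x)=\begin{cases}(1-p)J(S_i,V_i),&x^{i\to0}\in\mathcal U,\\ p\,I(S_i,V_i),&x^{i\to0}\notin\mathcal U.\end{cases}$$
This function is bounded and does not depend on $x_i$. We consider two cases.

- Suppose $x\in\mathcal U$. If $x^{i\to0}\notin\mathcal U$, then $x_i>0$. By (8), $x_iH_i\ge(1-p)x_iJ(S_i,V_i)$ for every $i$. Since $S\ge c>3$, Lemma A.2 gives $\sum_ia_ix_iH_i\ge1-p$.
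- Suppose $x\notin\mathcal U$. If $x^{i\to0}\in\mathcal U$, then $x_i<0$. Applying (8) at $x^{i\to0}$, which has the same $(S_i,V_i)$, shows that $x_iH_i\ge p\,x_iI(S_i,V_i)$ for every $i$. Lemma A.2 gives $\sum_ia_ix_iH_i\ge-p$.

In both cases,
$$\mathbf 1\{x\in\mathcal U\}\le p+\sum_ia_ix_iH_i(x).$$
At $x=\xi$, each term of the sum has mean zero. This proves (1). Negating all the variables gives the other tail. ∎

### A.2 Proof of Proposition 1

Take one group of $n$ i.i.d. Bernoulli variables with weight one, so that $b=1/(n-1)$. If the mean is $\frac12$, the probability in (1) tends to $1-\Phi(z')$. Hence $z'\ge z_{1-\alpha/2}$.

Now fix $t>c'$ and let the mean be $1-t/(n-1)$. With probability tending to $e^{-t}$, all observations equal one. On that event $\widehat{\mathrm{se}}=0$ and $\hat\mu-\mu=tb>c'b$. Thus $e^{-t}\le\alpha/2$ for every $t>c'$. ∎

### A.3 Proof of Theorem 3

*Coverage.* We have $\mathbb E[\nabla L(\theta^*)]=0$ and $\mathbb E[\nabla^2L(\theta^*)]=A$. Each entry of the gradient or Hessian is a sum of independent terms whose squared ranges total at most $4B^2\sum_k\gamma_k^2(1/n_k+1/N_k)$. There are at most $2d^2$ entries. By Hoeffding's inequality and a union bound, all are within $\varepsilon/d$ of their means with probability at least $1-\alpha/n$. On that event,
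$$\|\nabla L(\theta^*)\|\le\varepsilon,\qquad\|\nabla^2L(\theta^*)-A\|_{\rm op}\le\varepsilon,\tag{9}$$
so $(\theta^*,u^*)$ satisfies (3), where $u^*=A^{-1}e_j$.

The vector $u^*$ is deterministic. Theorem 2, applied to $u^{*\top}\nabla L(\theta^*)$ with $b=b_0\|u^*\|$, shows that (4) fails at $(\theta^*,u^*)$ with probability at most $\alpha'$. The two failure probabilities total $\alpha$.

*Width.* The design conditions give $b_0=O(1/n)$, $\sum_gw_g^2/(n_g-1)=O(1/n)$ and $\varepsilon^2=O(\log n/n)$. All statements below hold with probability tending to one, uniformly over feasible pairs.

At each $\theta$, the vector $\nabla L(\theta)$ is unbiased for the population gradient and has variance $O(1/n)$. It is Lipschitz in $\theta$ with a bounded constant, so it converges uniformly on $\Theta$. The same is then true of $L(\theta)-L(\theta^*)$. By convexity and $A\succ0$, the point $\theta^*$ is the only minimizer and the only stationary point of the population loss. Hence $\hat\theta$ and every feasible $\theta$ lie in any prescribed ball around $\theta^*$.

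By (9) and the Lipschitz condition, $\nabla^2L\succeq A/2$ on a small enough ball. So $\nabla L(\hat\theta)=0$, and both $\theta^*$ and every feasible $\theta$ are within $O(\varepsilon)$ of $\hat\theta$. Consequently $\nabla^2L=A+O(\varepsilon)$ on the segment from $\hat\theta$ to $\theta$. Hoeffding's inequality and the Lipschitz condition likewise give $\hat A=A+O(\varepsilon)$.

The second part of (3) now gives $\|Au-e_j\|=O(\varepsilon)\|u\|$. Therefore $u=u^*+O(\varepsilon)=\hat A^{-1}e_j+O(\varepsilon)$. Integrating the Hessian along the segment,
$$u^\top\nabla L(\theta)=\theta_j-\hat\theta_j+O(\varepsilon^2).$$

The standard error is a seminorm of the array of observations. Changing every entry by at most $t$ changes it by at most $t\big(\sum_gw_g^2/(n_g-1)\big)^{1/2}$. Passing from $(\theta,u)$ to $(\hat\theta,\hat A^{-1}e_j)$ changes each directional derivative by $O(\varepsilon)$, so
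$$\sqrt{u^\top\widehat\Omega(\theta)u}=\widehat{\mathrm{se}}_j+O(\varepsilon/\sqrt n).$$
Finally, $\widehat{\mathrm{se}}_j=O(n^{-1/2})$, $c_{\alpha'}=O(1)$ and $z_{1-\alpha'/2}=z_{1-\alpha/2}+O(1/n)$. Substituting into (4) gives $|\theta_j-\hat\theta_j|\le z_{1-\alpha/2}\,\widehat{\mathrm{se}}_j+O(\log n/n)$. ∎

### A.4 Proof of Proposition 2

Coverage follows from Corollary 1 after conditioning on the pilot.

For the width, fix a stratum. Put $v=\mathrm{Var}_k(f)$ and $\rho=1+n_k/N_k\in[1,2]$. Let $D_1$ and $D_2$ be the errors of the pilot estimates of $\mathrm{Cov}_k(Y,f)$ and $v$. Both estimates are U-statistics of order two, with kernels bounded in absolute value by $|f(X)-f(X')|/2$. Each kernel has second moment at most $v/2$. The variance of such a U-statistic is at most $2/m_k$ times that of its kernel, so $\mathbb E[D_1^2]\le v/m_k$ and $\mathbb E[D_2^2]\le v/m_k$.

Let $\lambda_k^*$ minimize $Q_k$ on $[-\Lambda,\Lambda]$, and let $R=Q_k(\hat\lambda_k)-Q_k(\lambda_k^*)$. If $v=0$, then $R=0$. Otherwise, the optimality of $\lambda_k^*$ and of $\hat\lambda_k$ gives, respectively,
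$$\rho v(\hat\lambda_k-\lambda_k^*)^2\le R\le2|\hat\lambda_k-\lambda_k^*|\,\big(|D_1|+\rho\Lambda|D_2|\big).$$
Thus $R\le4(|D_1|+2\Lambda|D_2|)^2/v$, and Minkowski's inequality gives $\mathbb E[R]\le4(1+2\Lambda)^2/m_k$.

Given the pilot, $\widehat{\mathrm{se}}^{\,2}$ has mean $\sum_kw_k^2Q_k(\hat\lambda_k)/n_k$. Summing the bounds on $\mathbb E[R]$ over strata and applying Jensen's inequality completes the proof. ∎
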